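# On a high breakdown location statistic with bounded loss of efficiency for all normal scale mixtures and all sample sizes

Claude

*Autonomous unpublished manuscript*

## 1 Contents

The problem and the main results are described in Section 2. Section 3 defines regular challenges and a measure of the information which a distribution carries at different scales. In Section 4 we construct the statistic and bound its error for all symmetric unimodal distributions. Section 5 gives a matching lower bound for regular challenges, valid even when the challenge is known. The bounds are combined in Section 6, and Section 7 contains examples and a discussion of the limits of the results.

## 2 Introduction

Morgenthaler and Tukey [19] judge a location statistic at a fixed sample size by comparing it with the best statistic for each of a few distributions, called challenges. The standard ones are the Gauss and the slash. Davies [8] adopts such comparisons and points to the gap in them: good performance at the distributions lying between the challenges is only hoped for.

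A natural class containing everything between Gauss and slash is that of the normal scale mixtures. These are the laws of $\sigma Z$ with $Z$ standard normal and $\sigma\ge0$ independent of $Z$. The class supplied most of the models of the Princeton study [1]. It contains the Student, logistic, double exponential, symmetric stable and contaminated normal laws, as well as laws with cusps, poles or arbitrarily many nested peaks. We show that one statistic performs well at all of them, at every sample size, with a loss bounded by a constant factor in the number of observations.

Let $\mathbf P_{F,\theta}$ denote probability for independent observations $\theta+X_i$, where the $X_i$ have distribution $F$. The standard of comparison is

$$\alpha_n(F,r)=\inf_S\sup_\theta \mathbf P_{F,\theta}(|S-\theta|>r). \tag{1}$$

The infimum is over all statistics $S$ based on $n$ observations. These may be randomized and may use $r$ and $F$, including the scale of $F$. In contrast, our statistic $T_N$ based on $N$ observations has the following properties.

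- **P1** It has no input other than the data.
- **P2** It is affinely equivariant and symmetric in the observations.
- **P3** Its finite sample breakdown point is $\lfloor (N+1)/2\rfloor/N$, that of the median.

**Theorem 2.1** *There is an absolute constant $C$ with the following property. Let $F$ be any normal scale mixture, and let $n\ge1$ and $r>0$ satisfy $\alpha_n(F,r)\le1/3$. Then for all $\theta$ and all $N\ge Cn$*

$$\mathbf P_{F,\theta}(|T_N-\theta|>r)\le\alpha_n(F,r)^{N/(Cn)}. \tag{2}$$

In particular the left hand side is at most $3\alpha_n(F,r)$ for every $r>0$. Integration gives

**Corollary 1** *Let $F$ be a normal scale mixture, $S$ a translation equivariant statistic based on $n$ observations and $\ell\ge0$ a non-decreasing function. Then for $N\ge Cn$*

$$\mathbf E_{F,\theta}\,\ell(|T_N-\theta|)\le3\,\mathbf E_{F,\theta}\,\ell(|S-\theta|).$$

This applies for example to quadratic loss and the Pitman estimator [21] for $F$.

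We prove three further results.

- Inequality (2) holds for all mixtures of rescaled versions of any family of symmetric unimodal challenges which satisfy the regularity condition of Section 3.2 with a common constant $K$. The constant $C$ then depends only on $K$, and not on the number of challenges (Theorem 6.1).
- For an arbitrary symmetric unimodal $F$, a minimax version of (2) holds once the scale of each observation may be perturbed by a factor in $[1,1+\delta]$. Here $C$ depends only on $\delta>0$ (Theorem 6.2).
- For regular $F$ we determine, up to a factor depending only on $K$, the number of observations needed for accuracy $r$ with probability $2/3$ (Theorem 6.3).

The adaptive estimators of Beran [3] and Stone [22] attain the Fisher information bound for each fixed symmetric density with finite information as $n\to\infty$. These results are not uniform in the density. Gupta, Lee, Price and Valiant [13] and Gupta, Lee and Price [12] give finite sample bounds in terms of the information of a version of $F$ smoothed at one scale. Kao, Xu and Zhang [16] adapt to the boundary behaviour of compactly supported densities. Normal observations with unknown unequal variances are treated in [5], [17], [9] and [6], and by a scale mixture likelihood in Han, Shetty and Shkrob [14]. The optimality statements there allow logarithmic factors.

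The closest work is that of Compton and Valiant [7]. For mixtures of a bounded number of symmetric log-concave densities they attain the two-point testing bound up to powers of $\log n$. They also show that this is impossible for the class of all symmetric unimodal densities, although it is possible for each such density when it is known. Some restriction on the challenges is therefore needed.

Inequality (2) contains no logarithmic factor and no restriction on the mixing distribution. To obtain it the two-point bound must be replaced, since it has the wrong order even for a mixture of two normal laws (Section 7.2). None of the results just mentioned is used in the proofs.

## 3 Challenges

### 3.1 Notation and definitions

A challenge is a unimodal distribution $F$ which is symmetric about zero. An atom at zero is allowed. By Khintchine's theorem $F$ is the law of $X=UV$, where $V$ is uniform on $[-1,1]$ and $U\ge0$ is independent of $V$. Let $G$ be the distribution function of $U$. Away from zero $F$ has the density $f(x)=\mathbf E(\mathbf 1\{U>|x|\}/(2U))$. For $w>0$ we set

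$$p(w)=\mathbf P(|X|\le w)=\mathbf E\min(1,w/U)=G(w)+2wf(w),\qquad a(w)=\frac{G(w)^2}{p(w)}. \tag{3}$$

Thus $G(w)$ is the mass above the level $f(w)$, the excess mass of Müller and Sawitzki [20]. The quantity $na(w)$ is the squared signal to noise ratio of this excess in $n$ observations.

The function $p$ is positive, non-decreasing and concave, and $a(w)\to1$ as $w\to\infty$. It follows from (3) that for $c\ge1$

$$a\le G\le p,\qquad p(cw)\le c\,p(w),\qquad a(w)\le c\,a(cw),\qquad 0\le2p(w/2)-p(w)\le G(w). \tag{4}$$

Positive absolute constants are denoted by $c_1,c_2,\dots$, and any dependence on a parameter is shown explicitly. We write $x_+=\max(x,0)$ and put $0/0=0$.

### 3.2 Regular challenges

A challenge is called $K$-regular if the following hold.

- **R1** $f$ is locally absolutely continuous on $(0,\infty)$.
- **R2** $x^3f'(x)^2\le Kf(x)a(2x)$ for almost all $x>0$.

These conditions exclude abrupt changes of the density away from the centre. They are preserved if $X$ is replaced by $\sigma X$ for a constant $\sigma\ge0$.

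**Lemma 3.1.** *Any mixture of $K$-regular challenges is $3K$-regular. All normal scale mixtures are $K_0$-regular for an absolute constant $K_0$.*

PROOF: As $a\le G$ and $2xf(x)\le p(2x)$, each component satisfies

$$x^3f'(x)^2\le Kf(x)G(2x),\qquad x^4f'(x)^2\le KG(2x)^2/2. \tag{5}$$

The second inequality shows that the component densities are locally Lipschitz with common constants, so the mixture satisfies R1. Both $f$ and $G$ are linear in $F$. Hence both inequalities pass to the mixture, the first by Cauchy–Schwarz. Combining them with $p(2x)\le G(2x)+4xf(x)$ gives

$$x^3f'(x)^2p(2x)\le3Kf(x)G(2x)^2.$$

For the standard normal density $\varphi$, condition R2 reads $x^5\varphi(x)\le Ka(2x)$. Here $U$ has the $\chi$-distribution with three degrees of freedom. Thus $a$ is positive and continuous, is of exact order $x^5$ at zero and tends to one at infinity. This proves R2 for some $K$. $\square$

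### 3.3 Resolution

Fix $r>0$, $\nu>0$ and $\lambda\ge1$. For $j\in\mathbb Z$ put $w_j=2^jr$, and write $p_j,G_j,a_j$ for the values of $p,G,a$ at $w_j$. We define

$$a_j^*=a_j\mathbf 1\{\nu p_j\ge\lambda\},\qquad b_j=\sum_{l\ge0}4^{-l}a^*_{j+l},\qquad J(k,i)=\sum_{k<j\le i}b_j .$$

Then $a_j^*\le2a_{j+1}^*$ and $a_j\le a_j^*+\lambda/\nu$. For $k<i$ we have

$$\sum_{j>k}\min(1,4^{i-j})a_j^*\le J(k,i)\le\frac43\sum_{j>k}\min(1,4^{i-j})a_j^*. \tag{6}$$

We say that $(\nu,\lambda)$ *resolves* $r$ at $F$ if there is an integer $k<0$ such that

$$\nu J(k,i)\ge\lambda+i-k\qquad\text{for all integers } i\ge0. \tag{7}$$

This implies $\lambda\le\nu$. The left hand side of (7) represents the information in $\nu$ observations for narrowing the location from an interval of length $w_i$ to one of length $w_k$. It must pay for $i-k$ binary digits and for an error probability $e^{-\lambda}$.

## 4 The statistic

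### 4.1 Construction

For $N<4$ let $T_N$ be the median. For $N\ge4$ we first define a preliminary statistic $T'$. If $x_1=x_2$ we put $T'=x_1$. Otherwise we apply the affine map which takes $x_1$ to 0 and $x_2$ to 1, carry out the search below, and transform the result back.

Let $M=\lfloor(N-2)/2\rfloor$. The observations $x_3,\dots,x_{M+2}$ form the first block and the next $M$ observations form the second. We write $H(I)$ for the number of observations of the first block in a set $I$.

Let $R$ be an integer power of 2 and let $t\in R\mathbb Z$. We use two kinds of evidence that the location lies to the right of $t$.

The first is a peak somewhere in $[t+R,t+5R]$. Put

$$\zeta(s,w)=\frac{\big(2H((s-w/2,s])-H((s-w,s])\big)_+^2}{H((s-w,s])},\qquad 
Z=\sup_{h\ge1}\max_s\sum_{l=0}^{h-1}\big(\zeta(s,2^{-l}R)-12\big),$$

where the maximum is over $s\in[t+R,t+5R]\cap2^{-h-1}R\mathbb Z$. This is related to the multiscale tests of Dümbgen and Walther [10]. Here the evidence is summed over nested intervals, with a fixed charge for each scale.

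The second is asymmetry about $t$ at scales larger than $R$. Put $I_l=[t-2^{l+5}R,\,t+2^{l+5}R]$ and

$$\hat\epsilon_l=\frac{(2H(I_{l-1})-H(I_l))_+}{H(I_l)},\qquad
\psi(x)=\operatorname{sgn}(x-t)\sum_{l\ge0}2^{-l}\hat\epsilon_l\mathbf 1\{x\in I_{l+1}\},\qquad
Y=\frac{\sum\psi(x_j)}{\sqrt{\sum\psi(x_j)^2}} .$$

The sums in $Y$ are over the second block. Estimating a score from a separate block follows Bickel [4], and the normalization is that studied by Efron [11].

Let $E^+=\max(Z,Y_+^2)$, and let $E^-$ be the same quantity for the data reflected about $t$. The decision $d(t,R)$ is $+1$ if $E^+>E^-$ and $-1$ otherwise.

The search starts with $x=0$ and the smallest power $R$ of 2 for which all the data lie in $[-3R,3R]$. It repeats the step

$$(x,R)\longmapsto\Big(x+\frac R2\sum_{j=-2}^2d(x+jR,R),\ \frac R2\Big). \tag{8}$$

Always $x\in R\mathbb Z$, and from the state $(x,R)$ onwards $x$ moves by at most $5R$ in total. We define $T'$ to be the limit.

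Let $T''$ be the median of the values of $T'$ over all orderings of the data. With $j=\lceil N/4\rceil$, we finally let $T_N$ be the point nearest to $T''$ in

$$[x_{(j)},x_{(N+1-j)}]\cap[\mathrm{med}-2\,\mathrm{MAD},\ \mathrm{med}+2\,\mathrm{MAD}]. \tag{9}$$

Here $x_{(j)}$ denotes an order statistic, med the median and MAD the median absolute deviation.

Properties P1 and P2 are immediate. The interval (9) stays bounded if fewer than half the observations are replaced. This gives P3, as no translation equivariant statistic has a higher breakdown point.

### 4.2 The decisions

We condition on $x_1\ne x_2$ and work in the transformed coordinates. The two blocks are then independent samples from $\theta+X$, where $X$ is distributed as a challenge. Rescaling $r$ in the same way leaves all $p_j,G_j,a_j$ unchanged. Let $R_j$ be the power of 2 in $(w_j/8,w_j/4]$.

**Lemma 4.1.** *If $\theta<t$ then $\mathbf P(E^+>z)\le4e^{-z/4}$ for all $z\ge0$.*

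PROOF: The intervals used in $Z$ lie to the right of $t$, where the density is non-increasing. Given the counts in $(s-w,s]$ and in the larger intervals ending at $s$, the count in $(s-w/2,s]$ is therefore binomial with success probability at most $1/2$. By Hoeffding's inequality the conditional probability of $\zeta(s,w)>z$ is at most $e^{-z/2}$. The conditional mean of $e^{\zeta(s,w)/4}$ is consequently at most 2. There are at most $9\cdot2^h$ values of $s$ for a given $h$, and so

$$\mathbf P(Z>z)\le\sum_{h\ge1}9\cdot4^he^{-3h}e^{-z/4}\le3e^{-z/4}.$$

Now condition on the first block and on the values $|x_j-t|$ in the second. The signs of the $x_j-t$ are then independent with non-positive means. Hoeffding's inequality gives $\mathbf P(Y_+^2>z)\le e^{-z/2}$. $\square$

**Lemma 4.2.** *If $R=R_i$ and $t+R\le\theta\le t+5R$ then*

$$\mathbf P(E^+\le c_1Mb_i)\le c_2\exp(-c_1Mb_i).$$

PROOF: Write $\Delta=\theta-t$, $\omega_l=2^{l+5}R$ and

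$$\pi_l=\mathbf P(\theta+X\in I_l)=\tfrac12\big(p(\omega_l-\Delta)+p(\omega_l+\Delta)\big),\qquad l\ge-1 .$$

For $l\ge0$ put $\epsilon_l=2\pi_{l-1}/\pi_l-1$. Subadditivity and concavity of $p$ give $2\pi_{l-1}\ge p(\omega_l)\ge\pi_l$, so that $0\le\epsilon_l\le1$.

The same argument applies conditionally on $U$. The conditional value of $2\pi_{l-1}-\pi_l$ lies in $[0,1]$. It equals 1 if $U\le\omega_l/4$ and 0 if $U\ge\omega_l+\Delta$. Hence

$$G(\omega_l/4)\le\pi_l\epsilon_l\le G(\omega_l+\Delta). \tag{10}$$

As $4w_{i+l}<\omega_l\le8w_{i+l}$, it follows that

$$B:=\sum_{l\ge0}4^{-l}\pi_l\epsilon_l^2\ge b_i/8 .$$

Given $U$, the variable $\operatorname{sgn}(\Delta+X)\mathbf 1\{\theta+X\in I_{l+1}\}$ has a non-negative mean. If $U\le\omega_l+\Delta$ this mean is $\min(1,\Delta/U)\ge2^{-l-6}$. From (10) we obtain, for a fixed first block,

$$\mathbf E\psi(\theta+X)\ge2^{-6}\sum_{l\ge0}4^{-l}\pi_l\epsilon_l\hat\epsilon_l. \tag{11}$$

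Let $\psi_0$ be defined as $\psi$ but with $\epsilon_l$ in place of $\hat\epsilon_l$. Put $\beta_l=2^{-l}\epsilon_l$ and $\sigma_l=\sum_{j\ge l}\beta_j$, so that $\sigma_l\le2^{1-l}$, and let $\Sigma=\sum_{l\ge0}\pi_l\sigma_l^2$. We have

$$\pi_l=2(\pi_l-\pi_{l-1})+\pi_l\epsilon_l,\qquad \epsilon_l\sigma_l\le2\beta_l.$$

Summation by parts gives

$$\Sigma\le2\sum\pi_l(\sigma_l^2-\sigma_{l+1}^2)+2\sum\pi_l\beta_l\sigma_l\le6\sum\pi_l\beta_l\sigma_l\le6\sqrt{B\Sigma}.$$

Thus $\Sigma\le36B$. Since $\pi_{l+1}\le2\pi_l$,

$$\mathbf E\psi_0(\theta+X)^2\le2\sum\pi_{l+1}\beta_l\sigma_l\le24B. \tag{12}$$

Next we claim that

$$\mathbf P\big(\sqrt{M\pi_l}\,|\hat\epsilon_l-\epsilon_l|>x\big)\le3e^{-x^2/8}.$$

Only $x^2\le M\pi_l$ need be considered. The event $H(I_l)<M\pi_l/2$ has probability at most $e^{-M\pi_l/8}$. On its complement, Hoeffding's inequality applied conditionally on $H(I_l)$ gives the bound $2e^{-x^2/4}$. This proves the claim.

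We apply it with $x=(l+1)\sqrt{MB}/8$ and sum over $l$. Except with probability $c_3e^{-c_4MB}$ we obtain

$$\sum_{l\ge0}2^{-l}\sqrt{\pi_l}\,|\hat\epsilon_l-\epsilon_l|\le\sqrt B/2 .$$

For such a first block, (11), (12) and Minkowski's inequality give

$$\mathbf E\psi\ge B/128,\qquad\mathbf E\psi^2\le36B,\qquad|\psi|\le2.$$

By Bernstein's inequality the second block satisfies $\sum\psi(x_j)\ge MB/256$ and $\sum\psi(x_j)^2\le72MB$, except with probability $2e^{-c_5MB}$. Then $Y_+^2$ is at least a constant multiple of $MB$, and the lemma follows. $\square$

For fixed $k<0$ we write $A_i=\sum_{k<j\le i-5}a_j^*$.

**Lemma 4.3.** *There is an event $\Omega$, not depending on $i$ or $t$, with $\mathbf P(\Omega^c)\le\exp(-M\lambda/(16\nu))$ and the following property. If $i\ge k+6$, $R=R_i$ and $t+R\le\theta\le t+5R$ then*

$$\mathbf P\big(\Omega\cap\{E^+\le MA_i/512-12(i-k)\}\big)\le2^{i-k}\exp(-MA_i/512).$$

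PROOF: Let $s$ be the smallest point of $R_{k+4}\mathbb Z$ with $s\ge\theta$. It is one of the points used in $Z$ for $h=i-k-5$. Let $H_j$ and $\pi_j$ be the count and the probability of $(s-R_j,s]$, and put $\epsilon_j=2\pi_{j-1}/\pi_j-1$.

For $j\ge k+6$ we have $s-\theta<R_j/4$. Given $U$, the right half of $(s-R_j,s]$ has at least the mass of the left half. If $U\le R_j/4$ the left half has no mass and the right half has mass at least $1/2$. Hence $\pi_j\epsilon_j\ge G(R_j/4)/2$. We also have $p(R_j/4)/2\le\pi_j\le p(R_j/2)$. Consequently

$$\pi_j\epsilon_j^2\ge a_{j-5}/16,\qquad\pi_j\ge p_{j-5}/2. \tag{13}$$

Let $\Omega$ be the event that $H_j\ge M\pi_j/2$ for all $j\ge k+6$ with $\nu p_{j-5}\ge\lambda$. If there are such indices let $j_0$ be the smallest. The sequence $H_j/\pi_j$ is a martingale as $j$ decreases to $j_0$. Doob's inequality for its negative exponentials, together with Chernoff's bound for $H_{j_0}$, gives $\mathbf P(\Omega^c)\le\exp(-M\pi_{j_0}/8)$. By (13) this is the bound claimed for $\Omega$.

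Given $H_j,H_{j+1},\dots$, the variable $(2H_{j-1}-H_j)/\sqrt{H_j}$ has mean $\eta_j=\epsilon_j\sqrt{H_j}$. It falls below $\eta_j/2$ with probability at most $e^{-\eta_j^2/8}$. The conditional mean of $e^{-\zeta(s,R_j)}$ is therefore at most $2e^{-\eta_j^2/8}$, and

$$\mathbf E\exp\Big(\sum_{j=k+6}^i\big(\eta_j^2/8-\zeta(s,R_j)\big)\Big)\le2^{i-k}.$$

On $\Omega$ we have $\sum_{j=k+6}^i\eta_j^2\ge MA_i/32$ by (13). Markov's inequality completes the proof. $\square$

### 4.3 The error of the statistic

**Theorem 4.1** *Let $F$ be any challenge and suppose that $(\nu,\lambda)$ resolves $r$ at $F$. Then for $N\ge c_6\nu$*

$$\mathbf P_{F,\theta}(|T_N-\theta|>r)\le\exp(-c_7\lambda N/\nu).$$

PROOF: On the event $x_1=x_2$ we have $T'=\theta$ almost surely. Otherwise we condition as in Section 4.2.

Take $k$ from (7) and put $\Gamma_i=M(\lambda+i-k)/\nu$. From (6) and $a_j^*\le2a_{j+1}^*$ we have $J(k,i)\le\frac43A_i+42b_i$. Hence

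$$M\max(A_i,b_i)\ge\Gamma_i/44,\qquad i\ge0 .$$

If $c_6$ is large then $i-k$ is a small multiple of $\Gamma_i$.

Consider the decision $d(t,R_i)$ with $i\ge0$ and $R_i\le\theta-t\le5R_i$. By Lemma 4.2 or Lemma 4.3, the probability that $\Omega$ occurs and $E^+\le c_8\Gamma_i$ is at most $c_9e^{-c_8\Gamma_i}$. By Lemma 4.1 applied to the reflected data,

$$\mathbf P(E^->c_8\Gamma_i)\le4e^{-c_8\Gamma_i/4}.$$

Decisions with $R_i\le t-\theta\le5R_i$ are treated in the same way, using the mirror image of $\Omega$.

For each $i$ there are at most ten such decisions. We sum over $i\ge0$ and add the probabilities of the two exceptional events. Except with probability $c_{10}\exp(-c_{11}M\lambda/\nu)$ we obtain

$$d(t,R)=\operatorname{sgn}(\theta-t)\quad\text{whenever } R>r/8\text{ and }R\le|\theta-t|\le5R. \tag{14}$$

Suppose that (14) holds, that $R>r/8$ and that $|x-\theta|\le3R$. If all five decisions in (8) were $+1$ for $t<\theta$ and $-1$ for $t\ge\theta$, the new $x$ would be within $R/2$ of $\theta$. At most one decision in $(\theta-R,\theta)$ and one in $[\theta,\theta+R)$ can differ from this. They alter the new $x$ by $-R$ and $+R$ respectively. The new $x$ is therefore within $3R/2$ of $\theta$, so the step preserves the inequality $|x-\theta|\le3R$.

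This inequality holds at the start if $\theta$ lies in the range of the data, which fails with probability at most $2^{3-N}$. It then holds at the first state with $R\le r/8$, and so $|T'-\theta|\le8R\le r$.

If $|T''-\theta|>r$ then $|T'-\theta|>r$ for at least half of the orderings. By Markov's inequality, passing to $T''$ at most doubles the error probability.

Projection onto (9) does not increase the error if (9) contains $\theta$. If its first interval misses $\theta$, then three quarters of the data lie strictly on one side of $\theta$. If its second interval misses $\theta$, then half the data lie in $\theta+[x,3x]$ or in $\theta-[x,3x]$ for some $x>0$. By (4) each of these intervals has probability at most $1/3$. In either case the empirical and true probabilities of some interval differ by at least $1/6$. This has probability at most $2e^{-N/72}$ (Massart [18]).

As $1\le\lambda\le\nu$, all the error probabilities can be absorbed into the bound stated by taking $c_6$ large. $\square$

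## 5 A lower bound

We now prove a converse for regular challenges.

**Theorem 5.1** *There is a constant $c_{12}(K)\ge1$ with the following property. If $F$ is $K$-regular, $r>0$, $\lambda\ge1$ and*

$$\alpha_n(F,r)+e^{-n/4}<\exp(-c_{12}(K)\lambda)$$

*then $(40n,\lambda)$ resolves $r$ at $F$.*

We put $\nu=40n$. In Sections 5.1 and 5.2 we suppose that for some $i\ge0$

$$\nu J(k,i)<\lambda+i-k\qquad\text{for all }k<i, \tag{15}$$

and we write $R=w_i$.

### 5.1 A peak on a flat background

There are indices $j$ with $\nu p_j<\lambda$. For otherwise $\nu G(0)\ge1$, and $\nu b_j\to\frac43\nu G(0)>1$ as $j\to-\infty$, contrary to (15). Let $\kappa$ be the largest such index not exceeding $i$.

Put

$$y_k=\frac{p_k}{2w_k},\qquad f_k=\min(f,y_k),\qquad m(y)=1-\int\min(f,y),\qquad m_k=m(y_k).$$

By (3) we have $y_k\ge f(w_k)$ and hence $m_k\le G_k$. By (4), $1\le y_{k-1}/y_k\le1+G_k/p_k$. It follows that for $\kappa\le k\le i$

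$$D_k:=\int_{y_i}^{y_k}m(y)\frac{dy}y\le\sum_{k<j\le i}a_j\le\frac{\lambda+i-k}{\nu}. \tag{16}$$

Let $\gamma_k=\max(1,f_k/y_i)$. This function equals 1 outside $(-R,R)$. Define

$$q(x)=f\big(\max(|x|,5R)+3R\big).$$

Let $Q$ be the law of the Poisson process with intensity $2nq$. For $2R\le|t|\le3R$ let $Q_t$ be the law of the process with intensity $2nq(x)\gamma_\kappa(x-t)$. On $[-5R,5R]$ the intensity of $Q$ is the constant $n'y_i$, where $n'=2nf(8R)/y_i\le2n$.

The next lemma uses a truncated second moment. For related arguments on trees see Arias-Castro, Candès, Helgason and Zeitouni [2].

**Lemma 5.1.** *For every statistic $S$ of the point process there is a $t$ with $2R\le|t|\le3R$ and*

$$Q_t(|S-t|>r)\ge c_{13}e^{-\lambda/2}.$$

PROOF: Put

$$\Lambda_k(t)=e^{-n'(m_i-m_k)}\prod_x\gamma_k(x-t),$$

where the product is over the points of the process. Then $\Lambda_\kappa(t)=dQ_t/dQ$. Let $\mathcal A_t$ be the event that

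$$\log\Lambda_k(t)\le u_k:=3+\lambda/4+(i-k)/2\qquad\text{for all }\kappa\le k\le i .$$

We show first that $Q_t(\mathcal A_t)\ge1/2$. Only points $x=t+z$ with $f(z)>y_i$ contribute, and under $Q_t$ they have intensity $n'f_\kappa(z)$. Give each of them an independent mark $v$, uniform on $(0,f_\kappa(z))$, and put $v_k=\min(\max(v,y_i),y_k)$. Then

$$\log\Lambda_k(t)=\sum\log\frac{v_k}{y_i}+\Big(\sum\log\frac{f_k(z)}{v_k}-n'(m_i-m_k)\Big). \tag{17}$$

The first term equals $\int_{y_i}^{y_k}\mathcal N(y)\,dy/y$, where $\mathcal N(y)$ is the number of marks exceeding $y$. We have $\mathbf E\mathcal N(y)\le n'm(y)$. As long as this mean is positive, $\mathcal N(y)/\mathbf E\mathcal N(y)$ is a martingale in $y$. By Doob's inequality, with probability at least $3/4$ the first term is at most $4n'D_k$ for all $k$.

The marked points $(z,v)$ form a Poisson process of constant intensity $n'$ on their range. By the exponential formula for Poisson processes, the exponential of the second term of (17) has mean

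$$\exp\Big(n'\int_{f>y_i}\Big(f_k\log\frac{f_k}{y_i}-f_k+y_i\Big)dz\Big).$$

The integrand equals $\int_{y_i}^{f_k}(f_k-y)\,dy/y$, so this mean is at most $e^{n'D_k}$. Now $\sum_{j\ge0}e^{-3-j/4}<1/4$. Hence with probability at least $3/4$ the second term is at most $n'D_k+3+(i-k)/4$ for all $k$. Since $5n'D_k\le(\lambda+i-k)/4$ by (16), we have $Q_t(\mathcal A_t)\ge1/2$.

Next put $L_t=\Lambda_\kappa(t)\mathbf 1_{\mathcal A_t}$. For $\kappa\le k\le i$ we claim that

$$\mathbf E_Q(L_tL_{t'})\le e^{u_k}\,\mathbf E_{Q_t}\big(\Lambda_\kappa(t')/\Lambda_k(t')\big)\le e^{u_k}\quad\text{if }|t-t'|\ge2w_k\text{ or }k=\kappa. \tag{18}$$

Only the second inequality for $k>\kappa$ needs proof. The function $(\gamma_\kappa/\gamma_k)(x-t')-1$ is non-negative, vanishes unless $|x-t'|<w_k$, and has integral $(m_k-m_\kappa)/y_k$. Where it is positive we have $|x-t|\ge w_k$, so the intensity of $Q_t$ there is at most $n'y_k$. The exponential formula gives

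$$\mathbf E_{Q_t}\prod_x(\gamma_\kappa/\gamma_k)(x-t')\le e^{n'(m_k-m_\kappa)},$$

which proves (18).

Let $L^+$ and $L^-$ be the averages of $L_t$ over $[2R,3R]$ and $[-3R,-2R]$. Both have $Q$-mean at least $1/2$. For $t,t'$ in the same interval apply (18) with the largest permitted $k$. For this $k$ we have $|t-t'|<4w_k$, which holds for a proportion at most $8\cdot2^{k-i}$ of the pairs. As $e^{1/2}<2$,

$$\mathbf E_Q(L^\pm)^2\le\sum_{k\le i}8\cdot2^{k-i}e^{u_k}\le c_{14}e^{\lambda/4}.$$

The Paley–Zygmund inequality gives $Q(L^\pm\ge1/4)\ge c_{15}e^{-\lambda/4}$.

Under $Q$ the variables $L^+$ and $L^-$ are independent, since they depend on the disjoint intervals $[R,4R]$ and $[-4R,-R]$. Therefore

$$\frac1R\int_{2R}^{3R}\big(Q_t(S<0)+Q_{-t}(S\ge0)\big)dt\ge\mathbf E_Q\min(L^+,L^-)\ge\frac{c_{15}^2}4e^{-\lambda/2}.$$

In each of the two events the error is at least $2R>r$. $\square$

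### 5.2 Restoring the background

Let $P_t$ be the law of the Poisson process whose intensity measure is $2n$ times the distribution of $t+X$.

**Lemma 5.2.** *If $F$ is $K$-regular and $2R\le|t|\le3R$ then $Q_t\ll P_t$ and*

$$\mathbf E_{P_t}(dQ_t/dP_t)^2\le\exp(c_{16}(K)\lambda).$$

PROOF: We have $q(t+z)\gamma_\kappa(z)\le f(z)$. Let $\rho(z)\in[0,1]$ be the ratio of the two sides, with $\rho(0)=0$. The second moment in question is

$$\exp\Big(2n\int(1-\rho)^2dF\Big).$$

For $|z|\le2R$, with the convention $f(0)=\infty$,

$$1-\rho(z)\le\big(1-f(8R)/y_i\big)+\big(1-\min(1,y_\kappa/f(z))\big).$$

By (3) the first term is at most $G(8R)/p(R)$. The second lies in $[0,1]$ and has $F$-integral $m_\kappa\le p_\kappa<\lambda/\nu$. By (4) this range contributes at most $32a_{i+3}+2\lambda/\nu$ to $\int(1-\rho)^2dF$.

For $|z|>2R$ we have $f(|z|+6R)\le q(t+z)\le f(z)$. Conditions R1 and R2 imply that $g=\sqrt f$ is locally Lipschitz with $4g'(x)^2\le Ka(2x)/x^3$. This range therefore contributes at most

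$$8\int_{2R}^\infty(g(z)-g(z+6R))^2dz\le288R^2\int_{2R}^\infty g'(x)^2dx\le144K\sum_{l\ge1}4^{-l}a_{i+l+2}.$$

Finally $a_j\le a_j^*+\lambda/\nu$, and (15) with $k=i-1$ gives $b_i\le2\lambda/\nu$. The integral is thus at most $\lambda/\nu$ times a constant depending only on $K$. $\square$

### 5.3 Proof of Theorem 5.1

A statistic for $n$ observations can be applied to $n$ randomly chosen points of the process, and set equal to 0 if there are fewer. Under $P_t$ the latter event has probability at most $e^{-n/4}$. If (15) holds for some $i\ge0$, then Lemmas 5.1 and 5.2 and the Cauchy–Schwarz inequality give

$$\alpha_n(F,r)+e^{-n/4}\ge c_{13}^2\exp\big(-\lambda-c_{16}(K)\lambda\big).$$

For large $c_{12}(K)$ this contradicts the hypothesis. Hence (15) fails for every $i\ge0$.

Define $s_j$ by $s_0=0$ and $s_j-s_{j-1}=\nu b_j-1$. We have shown that for each $i\ge0$ there is a $k<i$ with $s_i-s_k\ge\lambda$. The hypothesis implies $1\le\lambda<\nu$, so $b_i\to4/3$ and $s_i\to\infty$ as $i\to\infty$. Let $i_0$ minimize $s_i$ over $i\ge0$, and choose $k$ with $s_k\le s_{i_0}-\lambda$. Then $k<0$, and $s_i-s_k\ge\lambda$ for all $i\ge0$. This is (7). $\square$

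## 6 Comparison with the best statistic

### 6.1 Regular challenges and their mixtures

**Theorem 6.1** *Let $F$ be any mixture of rescaled $K$-regular challenges. There is a constant $C$, depending only on $K$, such that (2) holds whenever $r>0$, $\alpha_n(F,r)\le1/3$ and $N\ge Cn$.*

PROOF: By Lemma 3.1, $F$ is $3K$-regular. Put $\alpha=\alpha_n(F,r)$ and $\tau=1-p(r)$. For $r'>r$ the translates of $F$ by $\pm r'$ have a common part of mass $1-p(r')$. Letting $r'$ decrease to $r$ we obtain

$$\alpha\ge\tau^n/2. \tag{19}$$

Suppose first that $\tau\le2^{-12}$. By (9) an error exceeding $r$ requires at least $N/4$ observations at a distance greater than $r$ from $\theta$. By (19) this has probability at most

$$2^N\tau^{N/4}\le\tau^{N/6}\le\alpha^{N/(12n)}.$$

Now let $\tau>2^{-12}$ and put $\lambda=\log(1/\alpha)$. Then $1\le\lambda\le10n$ by (19). For odd $h$, taking the median of $h$ independent statistics shows that

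$$\alpha_{hn}(F,r)\le\big(4\alpha(1-\alpha)\big)^{h/2}\le\alpha^{h/20}. \tag{20}$$

The last inequality uses $\alpha\le1/3$. Thus

$$\alpha_{hn}(F,r)+e^{-hn/4}\le2e^{-h\lambda/40}.$$

For a suitable $h=h(K)$, Theorem 5.1 shows that $(40hn,\lambda)$ resolves $r$. Theorem 4.1 now gives (2). $\square$

Theorem 2.1 is the special case in which the only challenge is the Gauss.

### 6.2 Arbitrary symmetric unimodal distributions

For $0<\delta\le1$ let $\mathcal U_\delta(F)$ be the set of laws of $WX$, where $X$ has distribution $F$ and $W$ is independent of $X$ with values in $[1,1+\delta]$. This neighbourhood expresses a small uncertainty about the scale of each observation.

**Theorem 6.2** *Let $F$ be any challenge, let $r>0$, and suppose that*

$$\bar\alpha:=\sup_{F'\in\mathcal U_\delta(F)}\alpha_n(F',r)\le1/3.$$

*There is a constant $C$, depending only on $\delta$, such that for $N\ge Cn$*

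$$\sup_{F''\in\mathcal U_\delta(F)}\mathbf P_{F'',\theta}(|T_N-\theta|>r)\le\bar\alpha^{\,N/(Cn)}.$$

PROOF: Let $W_0$ have a density proportional to $1+\delta-w$ on $[1,1+\delta]$. The density of $W_0V$ is Lipschitz and is constant on $[0,1]$. On $[1,1+\delta]$ it is of exact order $(1+\delta-x)^2$, its derivative is of order $1+\delta-x$, and $a(2x)=1$. Hence $W_0V$ is regular with a constant depending only on $\delta$. By Lemma 3.1 the same is true of the law $F'$ of $W_0X=U\,W_0V$.

Let $F''\in\mathcal U_\delta(F)$, and mark the quantities belonging to $F'$ and $F''$ by primes. Since all the factors $W$ lie in $[1,2]$,

$$G''_{j+1}\ge G'_j,\qquad p'_j\le p''_{j+1}\le4p'_j .$$

Hence $a''_{j+1}\ge a'_j/4$. If the $b'_j$ are formed with $(\nu,\lambda)$ and the $b''_j$ with $(16\nu,\lambda)$, then $b''_j\ge b''_{j+1}/4\ge b'_j/16$. Consequently $(16\nu,\lambda)$ resolves $r$ at $F''$ whenever $(\nu,\lambda)$ resolves $r$ at $F'$.

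Now repeat the proof of Theorem 6.1 with $\bar\alpha$ in place of $\alpha$ and with $\tau=1-p''(r)$. Inequality (19) remains true because $\bar\alpha\ge\alpha_n(F'',r)$. In the second case apply (20) and Theorem 5.1 to $F'$, and Theorem 4.1 to $F''$. $\square$

### 6.3 The number of observations required

Let $n(F,r)$ be the smallest $n$ with $\alpha_n(F,r)\le1/3$, and put

$$\nu(F,r)=\inf_{k<0}\ \sup_{i\ge0}\ \frac{i-k}{\sum_{j>k}\min(1,4^{i-j})\,a(2^jr)}. \tag{21}$$

**Theorem 6.3** *For every $K$-regular $F$ and every $r>0$*

$$c_{17}(K)\,\nu(F,r)\le n(F,r)\le c_{18}\,\nu(F,r).$$

PROOF: Let $n=n(F,r)$. By (20) and Theorem 5.1, $(40hn,1)$ resolves $r$ for some $h=h(K)$. By (6) this gives $\nu(F,r)\le\frac43\cdot40hn$.

Conversely put $\nu=5\nu(F,r)$ and $\lambda=1$. For some $k<0$ and all $i\ge0$, the denominator in (21) is at least $4(i-k)/\nu$. Replacing $a_j$ by $a_j^*$ reduces it by at most $(i-k+1/3)/\nu$. By (6), $(\nu,1)$ resolves $r$. As $a\le1$ implies $\nu(F,r)\ge1$, Theorem 4.1 gives the upper bound. $\square$

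## 7 Examples

### 7.1 Poles and cusps

Consider the normal scale mixture with $\mathbf P(\sigma\le w)=w^\beta$ on $[0,1]$, where $0<\beta<3$. Near zero $G(w)$ is of order $w^\beta$. The function $p(w)$ is of order $w^\beta$, $w\log(1/w)$ or $w$ according as $\beta<1$, $\beta=1$ or $\beta>1$. Formula (21) gives Table 1, with constants depending on $\beta$. The orders are those familiar from the theory of known densities with singularities (Ibragimov and Has'minskii [15]). The statistic $T_N$ attains them all.

Table 1: Order of $n(F,r)$ as $r\to0$

| $\beta<1$ | $\beta=1$ | $1<\beta<3/2$ | $\beta=3/2$ | $\beta>3/2$ |
|---|---|---|---|---|
| $r^{-\beta}$ | $r^{-1}\log(1/r)$ | $r^{1-2\beta}$ | $r^{-2}/\log(1/r)$ | $r^{-2}$ |

### 7.2 A contaminated normal distribution

Let $F=(1-s)N(0,1)+sN(0,s^2)$ with $0<s\le1/2$, and take $r=s$. Then $a(w)$ is of order $w^5/s^4$ for $w\le s$, of order $s^2/w+w^5$ for $s\le w\le1$, and of order 1 thereafter.

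For every $k<0$ the denominator in (21) is of order $s+w_i^2$ if $w_i\le1$, and of order $1+\log w_i$ otherwise. Hence $n(F,s)$ is of exact order $s^{-1}\log(1/s)$.

The Fisher information is of order $1/s$, and the squared Hellinger distance for a shift of $2s$ is of order $s$. Both would suggest that a multiple of $1/s$ observations suffices. The additional logarithm is the cost of finding the narrow peak, and it must be paid even when $F$ is known.

### 7.3 Conclusions

Good performance at Gauss and slash does not by itself imply (2). Indeed no functional which is locally uniformly linearizable in the sense of [8] can satisfy Theorem 2.1. To see this take $F=(1-\epsilon)N(0,1)+\epsilon\delta_0$, with $\epsilon>0$ so small that $F$ lies in the domain of the functional. Two equal observations reveal $\theta$, so $n(F,r)$ is bounded as $r\to0$. Inequality (2) would then force the statistic to equal $\theta$ with probability at least $2/3$ for all large $N$. This contradicts the non-degenerate asymptotic normality given by Theorem 3.2 of [8].

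The hope of Morgenthaler and Tukey can nevertheless be fulfilled, up to a constant factor in the sample size, for regular challenges and all their scale mixtures. It can be done with affine equivariance and the highest breakdown point. The results assume symmetry and unimodality, and the constants produced by the proofs are large. We have not determined the best constant and make no claim about the numerical performance of $T_N$ for small samples.
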